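# Learning Exact Topology of a Lossy Power Grid from Unsynchronized Meters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spurious two-hop links that Wiener filtering adds to a power grid can be recognized by their constant phase. This test presumes lossless lines, fixed voltage magnitudes and meters with a common clock. We ask whether pruning needs a phase reference at all, and show that it does not once voltage magnitudes are also recorded. In the linearized AC model, a certain combination of inverse spectral entries has equal moduli at the frequencies $\omega$ and $-\omega$ for every pair of buses without a line. Under a mild condition on the buses, the equality fails on every line for almost all disturbance spectra. One frequency therefore gives the exact topology of any grid, with unknown losses, operating point, bus dynamics, meter filters and delays. We then classify the linear networks with static invertible couplings that admit pairwise pruning. With a common clock it is possible exactly when the normalized couplings share an eigenvector. Without one, they must commute on an invariant subspace of dimension at least two.

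## 1. INTRODUCTION

Ambient voltage fluctuations carry information about which lines of a grid are in service. Talukdar, Deka, Lundstrom, Chertkov and Salapaka [1] extract it in two stages. Multivariate Wiener filtering of the voltage angles links each bus to its neighbors and two-hop neighbors. A pruning step then deletes the links whose filters have phase $\pi$ at all frequencies. The method needs no parameter values and allows arbitrary loops.

The grids most in need of it are the least suited to its assumptions. Distribution lines are resistive, so angles and magnitudes are coupled. Inexpensive meters have unknown delays and filters, which corrupt the very phase that the test reads. In this article we ask whether spurious links have a signature that survives losses and does not refer to a clock, and which property of a network produces it.

### 1.1 Prior Work

The locality of the Wiener filter is due to Materassi and Salapaka [2]. Their causal variant is exact for strictly causal links, whereas AC lines couple the buses instantaneously. The phase test of [1] was extended to other scalar flow networks in [3], and its sample complexity was studied in [4]. Doddi et al. [5] treat vector processes obtained by lifting cyclostationary scalar ones, and show that spurious blocks of the inverse spectrum are positive semidefinite. In all of these flow models the physical couplings are scalars and the records are synchronized. The estimator of Rayas et al. [6] assumes a known input spectrum.

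For lossy meshed grids, the closest result is the sign rule of Deka et al. [7]. It uses static power flow at a flat voltage profile and excludes triangles, as does the general dynamic algorithm of Dimovska and Materassi [8]. Cavraro et al. [9] work with nonsynchronized voltage data but require the candidate lines to be known. See [10] for a survey.

We borrow two standard ideas. One is to treat a complex signal and its conjugate as separate channels, as in widely linear estimation [11]. The other is the subspace on which matrices commute, used by Shemesh [12] to detect common eigenvectors.

### 1.2 Contribution

We give a **pruning step that compares two moduli** (Theorems 4.1 and 4.2). It applies to every graph, at any operating point of the lossy AC equations, and is unaffected by the meters' frequency responses. We know of no earlier exact guarantee for lossy dynamic grids with arbitrary loops, even with synchronized meters.

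We also give a **classification of pairwise pruning** (Theorem 5.1). It shows that the second signal is necessary: from angles alone, no pairwise rule tolerates unknown meter phases. It also decides which three-phase line models admit pruning.

Sections 2 and 3 describe the model and its Wiener filters. Section 4 develops the pruning step, and Section 5 gives the classification. Section 6 applies both to standard grid models, and Section 7 concludes.

## 2. MATHEMATICAL FORMULATION

We write $\iota=\sqrt{-1}$. The symbols $X^T$ and $X^*$ denote the transpose and the conjugate transpose. For $c=a+\iota b$ with $a,b$ real, put

$$[c]=\begin{pmatrix}a&-b\\ b&a\end{pmatrix},\qquad e=\begin{pmatrix}1\\-\iota\end{pmatrix},\qquad\text{so that}\quad [c]\,e=c\,e. \tag{1}$$

### 2.1 AC Model of the Grid

The grid is a graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N$ buses, and $\mathcal N_k$ is the set of neighbors of $k$. For $j\ne k$, the admittance $Y_{kj}$ is nonzero exactly when $(k,j)\in\mathcal E$. We do not assume that $Y$ is symmetric or lossless. The injections satisfy $P_k-\iota Q_k=\sum_j\bar V_kY_{kj}V_j$.

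Fix an operating point with nonzero voltages, and put $c_{kj}=\bar V_kY_{kj}V_j$. Let $x_k=(v_k,\theta_k)^T$ collect the deviations of $\log|V_k|$ and of the angle. Linearization gives

$$\begin{pmatrix}\delta P_k\\-\delta Q_k\end{pmatrix}=J_kx_k+\sum_{j\in\mathcal N_k}[c_{kj}]\,x_j,\qquad J_k=[c_{kk}]+\begin{pmatrix}P_k&-Q_k\\-Q_k&-P_k\end{pmatrix}. \tag{2}$$

The equipment at bus $k$ responds to its own voltage and to a local disturbance $p_k$. In the frequency domain it sets the left side of (2) equal to $p_k-F_k(\omega)x_k$, where $F_k$ is an arbitrary $2\times2$ transfer matrix. For example, the swing equation with first-order voltage control has

$$F_k(\omega)=\begin{pmatrix}0&-M_k\omega^2+\iota\omega D_k\\-\chi_k-\iota\omega\tau_k&0\end{pmatrix},\qquad D_k,\tau_k>0. \tag{3}$$

Put $S_k=J_k+F_k$. The grid equations become $A(\omega)x=p$, with blocks

$$A_{kk}=S_k(\omega),\qquad A_{kj}=[c_{kj}]\quad(j\neq k).$$

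### 2.2 Disturbances and Meters

The disturbances are jointly wide sense stationary and uncorrelated across buses. The spectral density $\Sigma_k(\omega)$ of $p_k$ is any positive definite Hermitian $2\times 2$ matrix. Active and reactive fluctuations at one bus may thus be correlated with a lag, as happens when noise enters through internal states. Write $\Lambda_k=\Sigma_k^{-1}$.

We work at a frequency $\omega>0$ where $A(\omega)$ is invertible. There the spectral density of $x$ is $\Phi_x=A^{-1}\operatorname{diag}(\Sigma_k)(A^{-1})^*$.

Meter $k$ reports $y_k=g_k(\omega)x_k$, where $g_k(\omega)$ is an unknown nonzero complex number. This covers clock offsets and any filter shared by the two channels of a meter. It also covers differencing, which removes the common drift of the angles. Constant gain and phase errors in the phasor do not affect $x_k$. We call the meters *synchronized* if all $g_k=1$, and *unsynchronized* if the $g_k$ are arbitrary.

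## 3. WIENER FILTERING BASED RECONSTRUCTION

Let $K=\Phi_x^{-1}$ and $K^y=\Phi_y^{-1}$. The non-causal Wiener filter that estimates $x_i$ from all other buses has blocks $W_{ij}=-K_{ii}^{-1}K_{ij}$, and its error spectrum is $K_{ii}^{-1}$. The filters and their errors therefore carry the same information as $K$. Inverting the expressions for $\Phi_x$ and $\Phi_y$ gives

$$K_{ij}=\sum_kA_{ki}^*\Lambda_kA_{kj},\qquad K^y_{ij}=\frac{K_{ij}}{\bar g_i\,g_j}. \tag{4}$$

For $i\ne j$, the first formula reads

$$K_{ij}=S_i^*\Lambda_iA_{ij}+A_{ji}^T\Lambda_jS_j+\sum_{k\in\mathcal N_i\cap\mathcal N_j}A_{ki}^T\Lambda_kA_{kj}. \tag{5}$$

The first two terms are present only when $(i,j)$ is a line. The sum produces the spurious links of [1, 2]. In the scalar model of [1] it is a positive number, which explains the phase $\pi$. Here it is a complex matrix, and the meters rotate it by an unknown angle.

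## 4. PRUNING STEP

Define

$$T_{ij}=e^TK_{ij}\,e=K_{ij}^{vv}-K_{ij}^{\theta\theta}-\iota\,(K_{ij}^{v\theta}+K_{ij}^{\theta v}).$$

The use of $e^T$ instead of $e^*$ is essential. Since $K_{ji}=K_{ij}^*$ and $K(-\omega)=\overline{K(\omega)}$, we have $T_{ji}(\omega)=T_{ij}(-\omega)$. Our statistic compares these two numbers:

$$\Delta_{ij}=\frac{\big|\,|T_{ij}|-|T_{ji}|\,\big|}{\sqrt{\operatorname{tr}K_{ii}\,\operatorname{tr}K_{jj}}}. \tag{6}$$

By (4), $\Delta_{ij}$ has the same value whether it is computed from $K$ or from $K^y$.

**THEOREM 4.1.** *Let $u_k=e^T(S_k^*\Lambda_k-\Lambda_kS_k)e$. For all $i\ne j$,*

$$T_{ij}-T_{ji}=c_{ij}u_i-c_{ji}u_j. \tag{7}$$

*In particular, if $(i,j)\notin\mathcal E$, then $T_{ij}=T_{ji}$ and $\Delta_{ij}=0$.*

**Proof.** By (1), $[c]e=ce$ and $e^T[c]^T=ce^T$. Applying this to (5) gives

$$T_{ij}=c_{ij}\,e^TS_i^*\Lambda_ie+c_{ji}\,e^T\Lambda_jS_je+\sum_{k\in\mathcal N_i\cap\mathcal N_j}c_{ki}c_{kj}\,e^T\Lambda_ke. \tag{8}$$

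The sum is symmetric in $i$ and $j$. Subtracting the same formula with $i$ and $j$ exchanged gives (7). ∎

The converse needs a condition on the buses.

**DEFINITION 1.** *Bus $k$ is responsive at $\omega$ if some row $(\alpha,\beta)$ of $S_k(\omega)$ satisfies $\operatorname{Im}(\bar\alpha\beta)\ne0$.*

In words, its active or its reactive balance reacts to magnitude and to angle with a relative phase other than $0$ or $\pi$. Section 6.1 shows that this is the usual situation for the model (3).

**THEOREM 4.2.** *Let $(i,j)\in\mathcal E$, and let bus $i$ be responsive at $\omega$. Fix all $\Sigma_k(\omega)$ with $k\ne i$, and fix the off-diagonal entry of $\Sigma_i(\omega)$. Then $\Delta_{ij}>0$ for almost every admissible pair $(\sigma_1,\sigma_2)$ of diagonal entries of $\Sigma_i(\omega)$.*

**Proof.** The function $f=|T_{ij}|^2-|T_{ji}|^2$ is rational in $(\sigma_1,\sigma_2)$, so it suffices to show that it is not identically zero. Suppose that Definition 1 holds for the first row $(\alpha,\beta)$ of $S_i$.

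Let $\sigma_2\to\infty$, so that $\Lambda_i\to\operatorname{diag}(1/\sigma_1,0)$. By (8),

$$T_{ij}\to\frac{c_{ij}(\bar\alpha-\iota\bar\beta)}{\sigma_1}+t_1,\qquad T_{ji}\to\frac{c_{ij}(\alpha-\iota\beta)}{\sigma_1}+t_2,$$

where $t_1$ and $t_2$ do not depend on $\sigma_1$. The limit of $f$ is a quadratic polynomial in $1/\sigma_1$ with leading coefficient

$$|c_{ij}|^2\big(|\alpha+\iota\beta|^2-|\alpha-\iota\beta|^2\big)=-4|c_{ij}|^2\operatorname{Im}(\bar\alpha\beta)\ne0.$$

For the second row, exchange $\sigma_1$ and $\sigma_2$. Both leading terms acquire the factor $-\iota$, which does not change their moduli. ∎

A single four-cycle is enough to destroy every other identity satisfied by a spurious block.

**PROPOSITION 4.3.** *Let $(i,j)\notin\mathcal E$. Suppose that $i$ and $j$ have common neighbors $k,l$ for which $\bar c_{ki}c_{kj}/(\bar c_{li}c_{lj})$ is not real. As $\Sigma_k$ and $\Sigma_l$ vary, $K_{ij}$ fills an open subset of the six-dimensional real space*

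$$\{X\in\mathbb C^{2\times2}:\ e^TXe=e^TX^*e\}.$$

**Proof.** Use the coordinates $e^*Xe$, $\bar e^*X\bar e$, $e^TXe$ and $e^TX^*e$. For a Hermitian matrix these are $(q,q',z,z)$, with $q,q'\in\mathbb R$ and $z\in\mathbb C$ arbitrary. If $\Lambda_k$ has these coordinates, then $[c_{ki}]^T\Lambda_k[c_{kj}]$ has coordinates

$$(\bar c_{ki}c_{kj}\,q,\ \ c_{ki}\bar c_{kj}\,q',\ \ c_{ki}c_{kj}\,z,\ \ c_{ki}c_{kj}\,z).$$

By hypothesis, the terms of $k$ and $l$ together reach every point whose last two coordinates agree. A surjective linear map is open, and positive definiteness is an open condition. ∎

This space contains all real matrices and all matrices $\iota[c]$. Hence no entry of such a block has a fixed phase, and the block is generically not Hermitian. Neither the test of [1] nor that of [5] carries over to it.

### 4.1 Learning Algorithm

The two stages of [1] merge into one, because $\Delta_{ij}$ also vanishes for distant pairs.

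> **Algorithm 1** Topology Learning from Unsynchronized Meters
>
> **Input:** an estimate of $\Phi_y(\omega)$ at one frequency, threshold $\rho\ge0$
> **Output:** edge set $\hat{\mathcal E}$
>
> 1. Invert the estimate to obtain $\hat K$.
> 2. For all $i\ne j$, compute $\hat\Delta_{ij}$ from $\hat K$ by (6).
> 3. Return $\hat{\mathcal E}=\{(i,j):\hat\Delta_{ij}>\rho\}$.

The algorithm takes $O(N^3)$ operations. Let $\Delta_{\min}$ be the smallest value of $\Delta_{ij}$ over the lines.

**THEOREM 4.4.** *Let $\mathcal G$ be any graph in which every line has a responsive end at $\omega$, and let the meters be unsynchronized.*

*(a) Whatever the off-diagonal entries of the $\Sigma_k(\omega)$, we have $\Delta_{\min}>0$ for almost all diagonal entries. Algorithm 1, applied to $\Phi_y(\omega)$ with $\rho=0$, then returns $\mathcal E$.*

*(b) Suppose that $\Delta_{\min}>0$. Let the input be the sample covariance of $m$ independent circular complex Gaussian vectors with covariance $\Phi_y(\omega)$. There is an absolute constant $C$ such that, for $0<\delta<1$ and*

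$$m\ge 2N+C\,\Delta_{\min}^{-2}\log(N/\delta),$$

*the choice $\rho=\Delta_{\min}/2$ returns $\mathcal E$ with probability at least $1-\delta$.*

**Proof.** Part (a) follows from Theorems 4.1 and 4.2 and Fubini's theorem, since there are finitely many lines. Part (b) is proved in Appendix A. ∎

The sampling model in (b) is the usual idealization of Fourier coefficients from long disjoint windows. The bound does not depend on the meters.

The pruned links are useful in their own right. If $(i,j)\notin\mathcal E$ and $T_{ij}\ne0$, then (4) and Theorem 4.1 give

$$\frac{e^TK^y_{ij}e}{e^TK^y_{ji}e}=\exp\big(2\iota(\arg g_i-\arg g_j)\big).$$

Each such link measures the relative phase of its two meters modulo $\pi$.

## 5. LIMITS OF PAIRWISE PRUNING

We now allow $r\ge1$ signals per bus. Let $\mathcal B$ be a nonempty set of invertible real $r\times r$ matrices. A *$\mathcal B$-network* is a graph with a coupling $A_{kj}\in\mathcal B$ for every ordered pair of neighbors. The bus blocks $S_k(\omega)$ are complex $r\times r$ matrices, and $A$ is assumed invertible. Disturbances and meters are as in Section 2.2, so (4) and (5) still hold.

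**DEFINITION 2.** *A pairwise rule decides whether $(i,j)$ is a line through a Borel function of $K^y_{ii},K^y_{ij},K^y_{jj}$ on a finite set $\Omega$ of positive frequencies.*

Equivalently, the rule sees the two Wiener filters between $i$ and $j$ and the two error spectra. The pruning steps of [1, 3, 5] and Algorithm 1 are of this kind.

Fix an invertible $B_0$ in the real span of $\mathcal B$. Consider the subspaces of $\mathbb C^r$ that are invariant under all $B_0^{-1}B$, $B\in\mathcal B$, and on which these matrices commute. A sum of such subspaces is again one, so there is a largest. Call its dimension $\nu$. Then $\nu\ge1$ exactly when the matrices $B_0^{-1}B$ have a common eigenvector.

**THEOREM 5.1.** *Let $\nu_0=1$ for synchronized meters and $\nu_0=2$ for unsynchronized meters.*

*(a) If $\nu\ge\nu_0$, there is a pairwise rule using one frequency with the following property. For every $\mathcal B$-network and every disturbance spectrum, and for almost all bus blocks, it classifies all pairs correctly under all allowed meter responses.*

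*(b) If $\nu<\nu_0$, there are two $\mathcal B$-networks, differing in one line $(i,j)$, with the following property. Whatever their bus blocks, every pairwise rule misclassifies $(i,j)$ in one of them on a set of positive measure. The measure is Lebesgue measure on the values on $\Omega$ of the disturbance spectra and, in the unsynchronized case, of the phase of meter $j$.*

The proof depends on the size of the space that spurious blocks can occupy. Let $\mathcal L$ be the real span of the matrices $B^T\Lambda B'$, with $B,B'\in\mathcal B$ and $\Lambda$ Hermitian. Put

$$\mathcal H=\{H\in\mathbb C^{r\times r}:\ BHB'^T\text{ is Hermitian for all }B,B'\in\mathcal B\},\qquad t=\dim_{\mathbb R}\mathcal H.$$

**LEMMA 5.2.** *We have $\mathcal L=\{X:\operatorname{tr}(HX)\in\mathbb R\text{ for all }H\in\mathcal H\}$, which has real codimension $t$. Moreover, $\min(t,2)=\min(\nu,2)$.*

The lemma is proved in Appendix B. It shows in particular that the choice of $B_0$ is immaterial in Theorem 5.1.

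**Proof of Theorem 5.1(a).** For synchronized meters let $\mathcal Z=\mathcal L$. For unsynchronized meters let

$$\mathcal Z=\{\exp(\iota\gamma)X:\ \gamma\in\mathbb R,\ X\in\mathcal L\}.$$

In both cases $\mathcal Z$ is closed and has measure zero, because $t\ge\nu_0$. By (4), $K^y_{ij}\in\mathcal Z$ if and only if $K_{ij}\in\mathcal Z$. Declare a line when $K^y_{ij}\notin\mathcal Z$.

If $(i,j)$ is not a line, then $K_{ij}\in\mathcal L$ by (5). If it is a line, (5) shows that $S_i\mapsto K_{ij}$ is a real affine bijection, since $\Lambda_i$ and $A_{ij}$ are invertible. Thus $K_{ij}\notin\mathcal Z$ for almost every $S_i$. ∎

**Proof of Theorem 5.1(b).** By Lemma 5.2, either $t=0$, or $t=1$ and the meters are unsynchronized.

*The networks.* Choose finitely many pairs $B_l,B_l'\in\mathcal B$ such that every element of $\mathcal L$ has the form $\sum_lB_l^T\Lambda_lB_l'$ with Hermitian $\Lambda_l$. In network 0, the buses $i$ and $j$ are not adjacent. They have one common neighbor $l$ for each chosen pair, with $A_{li}=B_l$ and $A_{lj}=B_l'$. In addition, a leaf $a$ is attached to $i$ and a leaf $b$ to $j$. The remaining couplings are arbitrary elements of $\mathcal B$. Network 1 is obtained by adding the line $(i,j)$. Fix any bus blocks in each network.

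*One frequency.* Let $\mu=(\Lambda_i,\Lambda_j)$, and let $\lambda$ collect the other $\Lambda_k$. By (4), the triple $(K_{ii},K_{ij},K_{jj})$ in network $n$ equals $R(\lambda)+E_n(\mu)$, with $R$ and $E_n$ real linear. The map $R$ is the same in both networks.

The common neighbors make the middle block of $R$ an arbitrary element of $\mathcal L$. The leaves adjust its two outer blocks freely. Hence $R$ maps onto $\mathrm{Herm}\times\mathcal L\times\mathrm{Herm}$, where $\mathrm{Herm}$ denotes the Hermitian matrices.

In the unsynchronized case, take $g_i=1$ and $g_j=\exp(-\iota\gamma)$, which multiplies the middle block by $\exp(\iota\gamma)$. In the synchronized case, omit $\gamma$. Denote the observed triple by $\Psi_n(\lambda,\gamma;\mu)$. At $\mu=0$ the maps $\Psi_0$ and $\Psi_1$ coincide.

We claim that this common map is a submersion at some point $(\lambda_0,0)$ with $\lambda_0$ positive definite. For $t=0$ this is clear, because $R$ is onto. For $t=1$, write $\mathcal H=\mathbb RH$. The functional $X\mapsto\operatorname{tr}(HX)$ maps $\mathcal L$ onto $\mathbb R$. We can therefore choose $\lambda_0$ so that the middle block $X_0$ of $R(\lambda_0)$ has $\operatorname{tr}(HX_0)\ne0$. Then $\iota X_0\notin\mathcal L$, and the derivative in $\gamma$ supplies the one missing direction.

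*Several frequencies.* The variables at distinct positive frequencies are independent. The product of these maps over $\Omega$ is thus a submersion too, and we keep the same notation for it.

By the implicit function theorem, there are a nonempty open set $O$ of observations and a neighborhood $U$ of $(\lambda_0,0)$, on which $\lambda$ is positive definite, with the following property. For all sufficiently small $\mu$ and both values of $n$, the map $\Psi_n(\cdot\,;\mu)$ is a submersion on $U$ whose image contains $O$.

Any rule gives one of its two answers on a subset $O'\subset O$ of positive measure. That answer is wrong in one of the networks. In that network, the preimage of $O'$ has positive measure for every small positive definite $\mu$, because a submersion is locally a projection. Fubini's theorem completes the proof. ∎

## 6. RESULTS FOR STANDARD GRID MODELS

### 6.1 Swing Dynamics with Voltage Control

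For the bus model (3), the quantities in Definition 1 for the two rows are

$$\omega D_k\big(|V_k|^2\operatorname{Re}Y_{kk}+P_k\big)\qquad\text{and}\qquad\omega\tau_k\big(|V_k|^2\operatorname{Re}Y_{kk}-P_k\big).$$

A bus is therefore responsive at every $\omega>0$ unless both $P_k$ and $\operatorname{Re}Y_{kk}$ vanish. Losses and loading are thus what make the test work.

Some such hypothesis is necessary for Algorithm 1. If $Y$ is imaginary and all operating angles are equal, every block of $A$ is antidiagonal. With diagonal $\Sigma_k$ we then get $T_{ji}=\overline{T_{ij}}$ and $\Delta_{ij}=0$.

With synchronized meters one can use (7) directly, and its exceptional cases are explicit. Let $Y$ be symmetric and $\Sigma_k=\operatorname{diag}(\sigma_{k1},\sigma_{k2})$. Then

$$u_k=-2\iota\,e^T\Lambda_k(\operatorname{Im}S_k)e=-2\omega\kappa_k,\qquad \kappa_k=\frac{D_k}{\sigma_{k1}}-\frac{\tau_k}{\sigma_{k2}}.$$

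If $\phi$ is the operating angle across the line, (7) becomes

$$|T_{ij}-T_{ji}|^2=4\omega^2|c_{ij}|^2\Big[(\kappa_i-\kappa_j)^2\cos^2\phi+(\kappa_i+\kappa_j)^2\sin^2\phi\Big].$$

For $0<|\phi|<\pi/2$, this vanishes only when $\kappa_i=\kappa_j=0$. The two ends of a loaded line cannot cancel each other, even if their equipment and disturbances are identical.

### 6.2 Which Models Admit Pruning

Theorem 5.1 gives the following answers for pairwise rules.

| Model | $r$ | $\nu$ | Synchronized | Unsynchronized |
|---|---|---|---|---|
| Angles only, lossless [1] | 1 | 1 | yes | no |
| Balanced AC, any losses | 2 | 2 | yes | yes |
| Three-phase, transposed or mirror-symmetric lines | 6 | $\ge2$ | yes | yes |
| Three-phase, general lines | 6 | 0 | no | no |

The first two rows hold because the couplings commute. In the first row, the two networks of Theorem 5.1(b) are a path on five buses and the same path with a chord between its second and fourth buses.

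For three phases, take the real and imaginary parts of the phasor deviations as signals, and write the current balance at each bus. The couplings are the $3\times3$ admittance blocks, assumed invertible, acting on $\mathbb R^6$.

Transposed lines share the eigenvector $(1,1,1)$. Lines that are symmetric under exchange of the two outer phases share the eigenvector $(1,0,-1)$. In either case the complex multiples of this vector form an invariant real plane on which the couplings commute, so $\nu\ge2$.

By general lines we mean that $\mathcal B$ contains a nonempty open set of complex symmetric blocks. Its span then contains $I$ and every real symmetric $3\times3$ matrix. These have no common eigenvector, so $\nu=0$.

With synchronized meters, this last obstruction requires four-cycles. If $i$ and $j$ are not adjacent and have at most one common neighbor, (5) shows that $\det K_{ij}$ is real for any couplings. On a line it is non-real for almost every $S_i$.

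## 7. CONCLUSIONS

The constant phase found in [1] is the scalar case of a symmetry that comes from commuting couplings. Balanced AC lines act by complex multiplication, so they commute whatever their losses. The symmetry then gives two real equations for each spurious link. The unknown meter phase uses up one, and the other identifies the topology.

The results are analytical, and we have not evaluated $\Delta_{\min}$ on test systems. They assume static lines, a meter and a nondegenerate disturbance at every bus, and no additive sensor noise. The impossibility statements concern pairwise rules and do not exclude procedures that combine several pairs.

## APPENDIX

### A. PROOF OF THEOREM 4.4(b)

Write $K$ for $K^y$, and let $\xi_1,\dots,\xi_m$ be the samples. Since (6) is invariant under scaling, we may take

$$\hat K=m'\Big(\sum_s\xi_s\xi_s^*\Big)^{-1},\qquad m'=m-2N+4.$$

Let $U$ be the four coordinates of buses $i$ and $j$. By the Schur complement formula, $m'(\hat K_{UU})^{-1}$ is the residual sum of squares matrix for the regression of these coordinates on the other $2N-4$. Given the regressors, the errors are independent Gaussian vectors with covariance $(K_{UU})^{-1}$, and the regression projects them onto $m'$ dimensions. Therefore

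$$Z=K_{UU}^{1/2}(\hat K_{UU})^{-1}K_{UU}^{1/2}$$

is distributed as the sample covariance of $m'$ standard complex Gaussian vectors in $\mathbb C^4$.

Let $0<\epsilon\le1/2$. Bernstein's inequality, applied to each entry, gives $\|Z-I\|\le\epsilon/2$ except with probability $C_1\exp(-c_1m'\epsilon^2)$, for absolute constants $C_1,c_1>0$. On this event,

$$\|K_{UU}^{-1/2}\hat K_{UU}K_{UU}^{-1/2}-I\|\le\epsilon.$$

Let $d$ be the denominator in (6). Since $\|e\|^2=2$,

$$|\hat T_{ij}-T_{ij}|\le\epsilon\,(\bar e^*K_{ii}\bar e)^{1/2}(e^*K_{jj}e)^{1/2}\le2\epsilon d,$$

and likewise for $T_{ji}$. Also $|\hat d/d-1|\le\epsilon$, and $\Delta_{ij}\le2$ by the Cauchy–Schwarz inequality. Hence

$$|\hat\Delta_{ij}-\Delta_{ij}|\le\frac{6\epsilon}{1-\epsilon}\le12\epsilon.$$

Take $\epsilon=\Delta_{\min}/25$ and a union bound over the pairs. ∎

### B. PROOF OF LEMMA 5.2

The number $\operatorname{tr}(HB^T\Lambda B')=\operatorname{tr}(B'HB^T\Lambda)$ is real for all Hermitian $\Lambda$ exactly when $B'HB^T$ is Hermitian. Thus $\mathcal H$ is the annihilator of $\mathcal L$ under the nondegenerate real pairing $\operatorname{Im}\operatorname{tr}(HX)$. This proves the first statement.

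The space $\mathcal H$ is unchanged when $\mathcal B$ is replaced by its real span, or is multiplied on the left by $B_0^{-1}$. We may therefore assume that $B_0=I\in\mathcal B$.

*Upper bounds on $t$.* Let $H\in\mathcal H$. Both $H$ and $BH$ are Hermitian, so $BH=HB^T$ and the range of $H$ is invariant. Moreover,

$$BB'H=BHB'^T=(BHB'^T)^*=B'HB^T=B'BH.$$

The couplings therefore commute on the range of $H$, which lies in the subspace defining $\nu$. If $\nu=0$, this forces $t=0$. If $\nu=1$, all elements of $\mathcal H$ are Hermitian with range in one line, so $t\le1$.

*Lower bounds on $t$.* Let $\mathcal X$ be the complex space of matrices $X$ for which every $BXB'^T$ is symmetric. It is defined by real linear equations, and its real elements belong to $\mathcal H$. Hence $t\ge\dim_{\mathbb C}\mathcal X$.

If $\nu\ge1$, there is a common eigenvector $w$, and $ww^T\in\mathcal X$.

If $\nu\ge2$, simultaneous triangularization gives independent vectors $w,w'$ with

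$$Bw=\alpha_Bw,\qquad Bw'=\beta_Bw'+\eta_Bw\qquad(B\in\mathcal B),$$

and the couplings commute on their span. If $\alpha_B\ne\beta_B$ for some $B$, the two eigenvectors of that $B$ in this plane are common eigenvectors. They give two independent elements of $\mathcal X$. Otherwise, $X=ww'^T+w'w^T$ satisfies

$$BXB'^T=\alpha_B\alpha_{B'}X+(\alpha_B\eta_{B'}+\eta_B\alpha_{B'})\,ww^T.$$

This matrix is symmetric, so $X$ and $ww^T$ are independent elements of $\mathcal X$. In both cases $t\ge2$. ∎
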